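# Logarithmic Bounds on the Data Length for Stabilizing Diffusively Coupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of an unknown diffusive coupling are needed to stabilize a network with a guarantee. The subsystems are discrete-time, linear and stabilizable, with scalar ports, no feedthrough and a nonzero input-output response. The graph is known, and its positive symmetric weights are not. The existing dissipativity-based design needs more samples than a subsystem has neighbors. For known subsystems, noise-free data and weighted degrees at most $d<c_1$, we give a decentralized design that uses $1+\lceil 2\log\chi/\log(c_1/d)\rceil$ samples, where $\chi$ is the chromatic number. Conversely, suppose that the coupling reaches each output in one step with positive gain. Then every design based on $N\ge3$ samples needs $N\ge 1+2\log\omega/\log(c_2/d)$ in the worst case, where $\omega$ is the clique number. This holds for any experiment, for pooled data, and for centralized dynamic linear time-invariant state feedback. The constants $c_1,c_2$ depend only on bounds on the individual subsystems. The converse follows from a sharp theorem on Laplacians with prescribed eigenvectors, proved using Minkowski's existence theorem for polytopes.

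## I. Introduction

Data-driven control of a network must account for every interconnection that could have produced the measurements. When a subsystem has many neighbors, learning its interconnection can take much longer than learning its own dynamics. It therefore matters how much of the interconnection has to be learned for stabilization.

Nakano et al. [1] proposed a decentralized design for diffusively coupled systems. Each subsystem bounds its weighted degree from data and enforces a matching dissipation inequality from [2]. The degree bound requires the outputs of the subsystem and its neighbors to form a data matrix of full row rank. On a complete graph with $k$ nodes, this takes $k$ samples. The same count appears in data informativity, where unstructured stabilization needs at least as many samples as states [3].

Prior knowledge can relax such requirements. This has been studied for stabilizability [4], general parameter sets [5], affine constraints [6], positive systems [7] and network reconstruction [8]. To our knowledge, none of these works determines the data length needed under diffusive coupling. Equality constraints cannot give a substantial saving: with symmetry and zero row sums alone, a complete graph still needs $k-1$ samples (Section V-A).

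We show that the signs of the weights reduce this to a logarithm, and that a logarithm is necessary. Under the assumptions of Section III, our contributions are as follows.

- We give a local degree bound that needs no rank condition. For known subsystems, a designed experiment with $N$ samples certifies stability for degrees and noise up to order $\chi^{-2/(N-1)}$.
- For finitely many subsystem types and degrees below the tolerance of the local controllers, random inputs give nearly exact degree bounds, up to a noise term, from $O(\log k)$ samples. This experiment uses no model.
- For $N\ge3$ and small degrees, no experiment and no linear time-invariant (LTI) state feedback handles all networks with degrees beyond order $\omega^{-2/(N-1)}$. When $\chi=\omega$, centralization therefore improves the certifiable coupling strength in this regime by at most a constant factor, uniformly in $N$ and the network size.

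Section II collects preliminaries and Section III states the problems. Section IV presents the design, and Section V proves the lower bound. Section VI evaluates the results on a microgrid model, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm. For a convex body $\Omega\subset\mathbb R^N$, its volume is $|\Omega|$ and its polar is $\Omega^\circ=\{y:\langle p,y\rangle\le1\ \forall p\in\Omega\}$. Area means $(N-1)$-dimensional volume. The unit ball of $\mathbb R^N$ has volume $\nu_N$, and $\nu_N\le2\nu_{N-1}$.

### B. Convex geometry

**Proposition 1 (Minkowski [12, Sec. 8.2]).** *The area-weighted outer unit normals of a polytope sum to zero. Conversely, let $Y_1,\dots,Y_n$ be nonzero, pairwise nonparallel vectors that span $\mathbb R^N$ and sum to zero. Then there is a polytope with exactly $n$ facets, of which the $i$-th has outer normal $Y_i/\|Y_i\|$ and area $\|Y_i\|$.*

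**Proposition 2 (Milman, see [13, Eq. (1.13)]).** *There is a universal constant $\Lambda\ge1$ with the following property. For each convex body $\Omega\subset\mathbb R^N$ with centroid $0$, there is an invertible matrix $T$ such that $T\Omega$ and $T^{-\top}\Omega^\circ$ can each be covered by at most $\Lambda^N$ unit balls.*

We also use two classical facts [12], [14].

**(F1)** Let the right-hand sides of the inequalities defining a polytope vary linearly in $t$. The $N$-th root of its volume is then concave wherever the polytope is nonempty (Brunn–Minkowski). The derivative of the volume is the sum of the facet areas times their normal velocities.

**(F2)** If $\Omega$ has centroid $0$, then $-\Omega\subseteq N\Omega$. Moreover, every closed half-space containing $0$ contains at least the fraction $1/e$ of its volume (Grünbaum).

## III. Problem Formulation

### A. System class

Let $\mathcal G$ be an undirected graph on $k$ nodes, none isolated, with chromatic number $\chi$ and clique number $\omega$. The set $\mathcal N_i$ contains the neighbors of $i$ and excludes $i$. Subsystem $i$ obeys

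$$x_i(t+1)=A_ix_i(t)+B_{1,i}u_i(t)+B_{2,i}v_i(t),\qquad y_i(t)=C_ix_i(t),\tag{1}$$

$$v_i(t)=\sum_{j\in\mathcal N_i}a_{ij}\big(y_j(t)-y_i(t)\big)+\xi_i(t),\tag{2}$$

where $u_i,v_i,y_i$ and the noise $\xi_i$ are scalars. A *weighting* assigns $a_{ij}=a_{ji}>0$ to each edge. Its degrees are $d_i=\sum_ja_{ij}$, and its Laplacian $L$ satisfies $v=-Ly+\xi$. Stability means asymptotic stability for $\xi=0$.

**Assumption 1.** There is a tolerance $D>0$ such that each subsystem has a known gain $K_i$, a matrix $P_i>0$ and a scalar $\epsilon_i>0$ for which, under $u_i=K_ix_i$ and for all $x_i,v_i$,

$$(x_i^+)^\top P_ix_i^+-x_i^\top P_ix_i\le y_iv_i+\frac{v_i^2}{2D}-\epsilon_i\|x_i\|^2.\tag{3}$$

Every stabilizing gain satisfies (3) for small enough $D$. Gains that enforce supply rates of this form can be computed from local data by [1, Theorem 1]. That step does not involve the weights, and we do not count its data. We let $g>0$ bound the $\ell_2$-gains from $v_i$ to $y_i$ under $u_i=K_ix_i$.

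**Assumption 2.** The response from $u_i$ to $y_i$ is nonzero. Its first nonzero Markov parameter is $\mu_i=C_iA_i^{\tau_i-1}B_{1,i}$, and $\tau=\max_i\tau_i$.

**Assumption 3.** There is $\gamma>0$ such that $\gamma_i:=C_iB_{2,i}\ge\gamma$ for all $i$.

Local state feedback changes neither $\tau_i$ nor $\mu_i$. The design uses Assumptions 1 and 2, and the lower bound uses only Assumption 3.

### B. Data collection and available information

The signals in (2) are recorded at $N$ instants and stacked into vectors $Y_i,V_i\in\mathbb R^N$. These satisfy

$$V_i=\sum_{j\in\mathcal N_i}a_{ij}(Y_j-Y_i)+\Xi_i,\qquad\|\Xi_i\|\le\sigma,\tag{4}$$

with a known $\sigma\ge0$. A weighting is *consistent* if it satisfies (4) for all $i$ with some noise vectors $\Xi_i$. The consistent weightings form a convex set.

Subsystem $i$ sees $V_i$, $Y_i$ and the vectors $Y_j$ of its neighbors. A centralized designer sees all the data and knows all matrices in (1).

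### C. Control objective

**Definition 1.** The data are *informative* if one finite-dimensional causal LTI controller, mapping the global state $x$ to the global input $u$, stabilizes the network for every consistent weighting.

**Problem 1.** Find a short experiment and local tests that certify the controllers $u_i=K_ix_i$ for every consistent weighting.

**Problem 2.** Determine how short informative data can be.

## IV. Decentralized Design from Short Experiments

### A. A degree bound without a rank condition

Subsystem $i$ can solve the second-order cone program

$$\bar d_i=\inf_{h\in\mathbb R^N}\big\{\sigma\|h\|-\langle h,V_i\rangle:\ \langle h,Y_i-Y_j\rangle\ge1\ \ \forall j\in\mathcal N_i\big\},\tag{5}$$

where $\bar d_i=\infty$ if the program is infeasible.

**Algorithm 1** (for each subsystem $i$).

1. Record $V_i$, $Y_i$ and $Y_j$ for $j\in\mathcal N_i$.
2. Compute $\bar d_i$ from (5).
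3. Accept $K_i$ if $\bar d_i\le D$.

The algorithm *succeeds* if all subsystems accept.

**Lemma 1.** *Every consistent weighting satisfies $d_i\le\bar d_i$. If a vector $h$ satisfies $0<m\le\langle h,Y_i-Y_j\rangle\le M$ for all $j\in\mathcal N_i$, then*

$$\bar d_i\le\frac{Md_i+2\sigma\|h\|}{m}.\tag{6}$$

*Under Assumption 1, if Algorithm 1 succeeds, then the gains $K_i$ stabilize the network for every consistent weighting.*

*Proof.* By (4),

$$-\langle h,V_i\rangle=\sum_ja_{ij}\langle h,Y_i-Y_j\rangle-\langle h,\Xi_i\rangle .$$

For a feasible $h$, the right-hand side is at least $d_i-\sigma\|h\|$, which gives the first claim. Evaluating (5) at $h/m$ gives (6).

For $\xi=0$, we have $\sum_iy_iv_i=-\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$. The Cauchy–Schwarz inequality gives $v_i^2\le d_i\sum_ja_{ij}(y_i-y_j)^2$. If all $d_i\le D$, summing (3) therefore shows that $\sum_ix_i^\top P_ix_i$ is a strict Lyapunov function. ∎

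The stability part is a case of [2, Theorem 2].

### B. A designed experiment

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $N\ge2$, and put $c_1=\min\{D/9,\ 1/(18g)\}$. Fix a proper coloring of $\mathcal G$ with $\chi$ colors. There are signals $f_i$, determined by $N,\chi,\tau$ and the color and closed-loop model of subsystem $i$, with the following property.*

*Apply $u_i=K_ix_i+f_i$ from $x(0)=0$, and record the instants $\tau,\dots,\tau+N-1$. Suppose that all degrees are at most $d$, that each noise signal has norm at most $\sigma$ over the whole run, and that*

$$d+\sigma\le c_1\,\chi^{-2/(N-1)}.\tag{7}$$

*Then Algorithm 1 succeeds.*

*Proof.* Put $\rho=\chi^{2/(N-1)}$. Take a maximal set of unit vectors in $\mathbb R^N$ with pairwise distances at least $\rho^{-1/2}$. Balls of that radius around these vectors cover the sphere, so their projections cover the unit ball of $\mathbb R^{N-1}$. The set thus has at least $\rho^{(N-1)/2}=\chi$ elements.

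Assign a different element to each color, and let $e_i$ be the vector of node $i$. On each edge,

$$\frac1{2\rho}\le\langle e_i,e_i-e_j\rangle=\frac12\|e_i-e_j\|^2\le2.\tag{8}$$

Since $\mu_i\ne0$, a triangular system determines an input $f_i$ for which the isolated subsystem outputs zero before time $\tau$ and $e_i$ at the recorded instants.

Let $E$ be the largest norm, over the whole run, of the deviation of an actual output from its isolated value. By (2), each signal $v_i$ has norm at most $2d(1+E)+\sigma$. Hence

$$E\le2g(d+\sigma)(1+E)\le\frac{1+E}{9\rho},$$

so $E\le1/(8\rho)$. Together with (8), this gives

$$\frac1{4\rho}\le\langle e_i,Y_i-Y_j\rangle\le\frac94 .$$

By (6), $\bar d_i\le\rho(9d+8\sigma)\le D$. ∎

*Information used.* The coloring is the only step that involves the whole graph, and it does not involve the weights. Any proper coloring can be used if $\chi$ is replaced by its number of colors. Without noise, all outputs vanish before time $\tau$, so the unrecorded instants carry no information.

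### C. A random experiment

The next experiment needs neither a coloring nor a model, and it covers all degrees below the tolerance. A *type* is a subsystem together with its gain.

**Theorem 2.** *Let the subsystems belong to a finite set of types satisfying Assumptions 1 and 2, and let all degrees be at most $d<D$. Apply $u_i=K_ix_i+\eta_i$ from $x(0)=0$, where the $\eta_i(t)$ are independent uniform signs, and record the instants $\tau,\dots,\tau+N-1$. Let the noise be a fixed sequence with $|\xi_i(t)|\le\bar\xi\le1$, and take $\sigma=\bar\xi\sqrt N$.*

*There is a constant $c_3$, depending only on the types, $D$ and $d$, such that the following holds for all $\varepsilon,\delta\in(0,1)$. If $N\ge c_3\varepsilon^{-2}\log(2k/\delta)$, then with probability at least $1-\delta$,*

$$d_i\le\bar d_i\le\frac{1+\varepsilon}{1-\varepsilon}\,d_i+\frac{2\bar\xi}{(1-\varepsilon)|\mu_i|}\qquad\text{for all }i.$$

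*Proof.* We first bound the outputs independently of the graph. Let $G_i$ and $F_i$ be the closed-loop transfer functions from $v_i$ and $\eta_i$ to $y_i$. Inequality (3) implies that the local closed loop is stable and that $\operatorname{Re}G_i(z)\ge-1/(2D)$ for $|z|\ge1$.

Fix $d'\in(d,D)$. Since there are finitely many types, there are $r<1$ and $g'$ such that, on $|z|\ge r$, all $G_i,F_i$ are analytic and bounded by $g'$, and $\operatorname{Re}G_i\ge-1/(2d')$. On this set,

$$|1+d_iG_i|-d_i|G_i|=\frac{1+2d_i\operatorname{Re}G_i}{|1+d_iG_i|+d_i|G_i|}\ge\frac{1-d/d'}{1+2dg'}.$$

Thus, with $G=\operatorname{diag}(G_i)$ and $F=\operatorname{diag}(F_i)$, the matrix $I+GL$ is diagonally dominant with a uniform margin. Its inverse is therefore uniformly bounded in the row-sum norm.

Since $y=(I+GL)^{-1}(F\eta+G\xi)$, Cauchy's estimate bounds the row-sum norm of the impulse response at lag $t$ by a constant times $r^t$. Consequently $|y_i(t)|\le\bar y$ for all sign sequences, where $\bar y$ depends only on the types, $D$ and $d$.

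Next, the sign $\eta_i(t)$ affects no output before time $t+\tau_i$. At that time it affects only $y_i$, because there is no feedthrough. Hence

$$y_i(t)-y_j(t)=\mu_i\eta_i(t-\tau_i)+z_{ij}(t),$$

where $z_{ij}(t)$ does not depend on $\eta_i(t')$ for $t'\ge t-\tau_i$. Averaging over the two values of $\eta_i(t-\tau_i)$ shows that $|z_{ij}(t)|\le2\bar y$.

Condition on the signs of all other subsystems. The products $\eta_i(t-\tau_i)z_{ij}(t)$ are then martingale differences. Let $h_i$ stack the values $\operatorname{sign}(\mu_i)\eta_i(t-\tau_i)$ over the recorded instants. Azuma's inequality gives

$$\Pr\Big[\big|\langle h_i,Y_i-Y_j\rangle-|\mu_i|N\big|>\varepsilon|\mu_i|N\Big]\le2\exp\Big(-\frac{\varepsilon^2\mu_i^2N}{8\bar y^2}\Big).$$

A union bound over fewer than $k^2$ ordered pairs, followed by (6) with $\|h_i\|=\sqrt N$, completes the proof. ∎

*Comparison with other works.* Random signs, vectors with small inner products and graph colorings are established probes for estimating the diagonal of a matrix [9], [10]. We borrow these probes and generate them through the coupled dynamics. Positivity of the weights turns the estimate into a guaranteed bound. In particular, randomness affects whether Algorithm 1 succeeds, but never the validity of its certificate.

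## V. A Lower Bound for All Experiments

We solve Problem 2 in two steps. First, informative data must confine every degree to a short interval. Second, short data leave some degree in a long interval.

### A. Informative data confine the degrees

The following lemma combines Tannenbaum's conformal mapping argument for gain margins [15] with the Schwarz lemma for the spectral radius (see [16]).

**Lemma 2.** *Let Assumption 3 hold and let $\Delta$ be symmetric. Suppose that one controller as in Definition 1 stabilizes (1) with $v=-(L+\theta\Delta)y$ for all $\theta\in[0,1]$. Then $\gamma_i|\Delta_{ii}|\le4$ for all $i$.*

*Proof.* The closed-loop matrix has the form $\mathcal A-\theta\mathcal B\Delta\mathcal C$, where $\mathcal C\mathcal B=\Gamma:=\operatorname{diag}(\gamma_i)$. The function

$$W(\zeta)=\zeta\,\mathcal C(I-\zeta\mathcal A)^{-1}\mathcal B\Delta=\zeta\,\Gamma\Delta+O(\zeta^2)$$

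is analytic in the unit disk, and there

$$\det(I+\theta W(\zeta))=\frac{\det\big(I-\zeta(\mathcal A-\theta\mathcal B\Delta\mathcal C)\big)}{\det(I-\zeta\mathcal A)}\ne0 .$$

Hence the eigenvalues of $W(\zeta)$ avoid the ray $(-\infty,-1]$.

The function $\phi(z)=(\sqrt{1+z}-1)/(\sqrt{1+z}+1)$ maps the complement of this ray into the unit disk, and $\phi(z)=z/4+O(z^2)$. For each integer $m\ge1$, the function $\operatorname{tr}\phi(W(\zeta))^{2m}$ is therefore analytic and bounded by $k$. Cauchy's estimate for its coefficient of $\zeta^{2m}$ yields $\operatorname{tr}(\Gamma\Delta/4)^{2m}\le k$.

The matrix $\Gamma\Delta$ is similar to the symmetric matrix $\Gamma^{1/2}\Delta\Gamma^{1/2}$. Letting $m\to\infty$ shows that the latter has norm at most $4$. Its diagonal entries are $\gamma_i\Delta_{ii}$. ∎

*Role of the signs.* Suppose that $\mathcal G$ is complete, that weights of either sign are allowed, and that $N\le k-2$. Some nonzero $z\in\mathbb R^k$ is orthogonal to the all-ones vector and to every recorded $y(t)$. Then $L+\theta zz^\top$ explains the data for all real $\theta$, and Lemma 2 excludes every controller.

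### B. Laplacians with prescribed eigenvectors

The next theorem is the main technical result. On a complete graph with uniform weights $1/n$, centered output vectors $Y_i$ produce $V_i=-Y_i$. We construct other weights that produce the same data and have a large degree.

**Theorem 3.** *There is a universal constant $c\in(0,1]$ with the following property. Let $N\ge3$ and $n\ge2$, and let $Y_1,\dots,Y_n\in\mathbb R^N$ sum to zero. Then there are $w_{ij}=w_{ji}\ge0$ such that*

$$\sum_{j\ne i}w_{ij}(Y_j-Y_i)=-Y_i\quad\text{for all }i,\tag{9}$$

$$\kappa:=\max_i\sum_{j\ne i}w_{ij}\ \ge\ c\,n^{2/(N-1)}.\tag{10}$$

The proof partitions a polytope into $n$ cells and reads the weights from their common faces. If $\kappa$ is small, no cell grows quickly when its walls are moved. This produces many disjoint tubes inside a set of bounded volume.

*Proof.* **Step 0: Reduction to general position.** The uniform weights $1/n$ satisfy (9) and have degree $1-1/n\ge1/2$. If $n\le N$, then $n^{2/(N-1)}\le3$, so these weights suffice when $c\le1/6$.

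For $n>N$, the configurations satisfying the hypotheses of Proposition 1 are dense among those with zero sum. It is enough to treat these configurations. Indeed, suppose that the uniform weights violate (10), and approximate the given configuration by such configurations. For each approximant, mix its solution with the uniform weights so that (10) holds with equality. The resulting weights are bounded, and any limit point satisfies (9) and (10).

**Step 1: Construction of the weights.** Let $\Omega$ be the polytope of Proposition 1, translated to have centroid $0$. Write

$$\Omega=\{p:s_i(p)\ge0\ \forall i\},\qquad s_i(p)=b_i-\langle p,Y_i\rangle,\qquad s=\min_is_i,$$

where $b_i>0$. For $t\ge0$, define the polytopes

$$Q_i(t)=\{p:\ s_i(p)\ge0,\ \ s_i(p)\le s_j(p)+t\ \ \forall j\ne i\}.$$

The *cells* $Q_i=Q_i(0)$ cover $\Omega$ and have disjoint interiors. The cell $Q_i$ contains the $i$-th facet of $\Omega$. It also contains all points of $\Omega$ near a relative interior point of that facet, so $q_i:=|Q_i|>0$.

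Each facet of $Q_i$ comes from exactly one defining inequality. To see this, suppose that $s_j-s_i$ and $s_l-s_i$ define the same facet. They are then distinct positive multiples of each other. After possibly swapping $j$ and $l$, the function $s_l$ is a strict convex combination of $s_i$ and $s_j$, which forces $q_l=0$. If instead $s_i$ and $s_j-s_i$ define the same facet, then $Y_i$ and $Y_j$ are parallel. Both cases are impossible.

Set

$$w_{ij}=\frac{\operatorname{area}(Q_i\cap Q_j)}{\|Y_i-Y_j\|}.$$

The area-weighted outer normals of $Q_i$ are $Y_i$ and the nonzero vectors $w_{ij}(Y_j-Y_i)$. They sum to zero, which is (9).

By (9), the Laplacian of $w$ has the eigenvalue $1$, so $\kappa\ge1/2$. It remains to prove

$$n\le\Lambda_1^N\,\kappa^{(N-1)/2}\tag{11}$$

for a universal $\Lambda_1\ge1$. Since $2N/(N-1)\le3$, this gives (10) with $c=\min\{1/6,\Lambda_1^{-3}\}$.

**Step 2: Growth of cells and typical cells.** The right derivative of $|Q_i(t)|$ at $0$ is $\sum_jw_{ij}\le\kappa$. By (F1),

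$$|Q_i(t)|\le q_i\,(1+t/t_i)^N,\qquad t_i:=Nq_i/\kappa.\tag{12}$$

Similarly, the volume of $\{s\ge t\}$ has derivative $-n$ at $0$. With $\bar b=N|\Omega|/n$, it is therefore at most $|\Omega|\max\{1-t/\bar b,0\}^N$. Integration over $t$ gives $\int_\Omega s\le|\Omega|\bar b/(N+1)$.

In the interior of $Q_i$, we have $b_i=s-\langle p,\nabla s\rangle$. The function $s$ is Lipschitz and vanishes on $\partial\Omega$, so integration by parts yields

$$\sum_iq_ib_i=(N+1)\int_\Omega s\le|\Omega|\,\bar b.\tag{13}$$

Put $\beta=4\bar b$. Call $Q_i$ *typical* if

- (a) $q_i\ge|\Omega|/(4n)$,
- (b) $b_i\le\beta$,
- (c) $Q_i$ meets $(1-\frac1{4N})\Omega$.

The cells violating any one condition have total volume at most $|\Omega|/4$. This is immediate for (a), follows from (13) for (b), and follows from $(1-\frac1{4N})^N\ge\frac34$ for (c). Thus the typical cells have total volume at least $|\Omega|/4$.

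**Step 3: The case of a dominant cell.** Let $H=3\cdot2^NN(N+1)$, and suppose that some typical cell has $t_i>H\beta$.

By (F2), $s_i\le(N+1)b_i$ on $\Omega$. Hence $\Omega\subseteq Q_i((N+1)\beta)$, and (12) gives

$$\frac{q_i}{|\Omega|}\ge\Big(1+\frac{N+1}H\Big)^{-N}\ge1-\frac{2^{-N}}3.\tag{14}$$

We claim that $\frac12\Omega\subseteq Q_i$. Otherwise, for some $p\in\Omega$, a closed half-space contains $p/2$ and misses $Q_i$. The body $\frac12(p+\Omega)\subseteq\Omega$ has centroid $p/2$. By (F2), $|\Omega\setminus Q_i|\ge2^{-N}|\Omega|/e$, contradicting (14).

For a unit vector $\theta$, let the ray from $0$ in direction $\theta$ leave $\Omega$ at distance $R_0(\theta)$, through the facet $s_j=0$. Let it leave $Q_i$ at distance $R_1(\theta)$, through the facet $\psi_l=0$. Here $\psi_i=s_i$ and $\psi_l=s_l-s_i$ for $l\ne i$. The indices $j=j(\theta)$ and $l=l(\theta)$ are unique for almost all $\theta$.

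Compute the volume of the cone over each facet in two ways, from its base and height and in polar coordinates. This gives

$$n=\int_{S^{N-1}}\frac{R_0(\theta)^N}{b_{j(\theta)}}\,d\theta,\qquad 1+\sum_{l\ne i}w_{il}=\int_{S^{N-1}}\frac{R_1(\theta)^N}{\psi_{l(\theta)}(0)}\,d\theta.\tag{15}$$

If $R_1<R_0$, the affine function $r\mapsto(s_j-s_l)(r\theta)$ is nonnegative at $R_1$ and nonpositive at $R_0$. It is thus nonnegative at $0$, so $b_l\le b_j$. If $R_1=R_0$, then $j=l=i$ for almost all such $\theta$.

In both cases $0<\psi_l(0)\le b_l\le b_j$. Since $R_1\ge R_0/2$, (15) gives

$$n\le2^N(1+\kappa)\le3\cdot2^{N-1}(2\kappa)^{(N-1)/2},$$

which implies (11). From now on, we may assume that $t_i\le H\beta$ for all typical cells.

**Step 4: Selection of separated cells.** Let $\bar p_j$ be the centroid of $Q_j$. Start with the list of typical cells. Select a cell $Q_i$ of largest volume, and remove every listed cell $Q_j$ with

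$$(s_i-s_j)(\bar p_j)\le t_i,$$

including $Q_i$ itself. Repeat until the list is empty, and let $\mathcal S$ be the set of selected indices.

On a cell $Q_j$ removed by $Q_i$, the affine function $s_i-s_j=s_i-s$ is nonnegative and has mean at most $t_i$. By Markov's inequality, at least half of $Q_j$ lies in $Q_i(2t_i)$. By (12), the volume removed by $Q_i$ is at most $2\cdot3^Nq_i$. Therefore

$$\sum_{i\in\mathcal S}q_i\ge\frac{|\Omega|}{8\cdot3^N}.\tag{16}$$

Let $Q_j'=\frac12(\bar p_j+Q_j)\subseteq Q_j$. If $i$ is selected before $j$, then $t_i\ge t_j$. Moreover, $s_i-s_j\ge t_i/2$ on $Q_j'$, while $s_i-s_j\le0$ on $Q_i'$. Subtracting gives

$$\langle p'-p,\ Y_j-Y_i\rangle\ge t_i/2\qquad\text{for }p\in Q_i',\ p'\in Q_j'.\tag{17}$$

**Step 5: Packing of tubes.** Take $T$ from Proposition 2. For $i\in\mathcal S$, define

$$Z_i=TQ_i'+\beta^{-1}T^{-\top}Y_i,\qquad r_i^2=\min\Big\{1,\frac{t_i}{2\beta}\Big\}.$$

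Let $i$ be selected before $j$. By (17) and $\|a+b\|^2\ge4\langle a,b\rangle$, the distance between $Z_i$ and $Z_j$ is at least $\sqrt{2t_i/\beta}\ge r_i+r_j$. The open $r_i$-neighborhoods of the sets $Z_i$ are therefore disjoint.

By (b), $Y_i/\beta\in\Omega^\circ$, so $Z_i\subseteq T\Omega+T^{-\top}\Omega^\circ$. All these neighborhoods thus lie in a union of at most $\Lambda^{2N}$ balls of radius $3$.

Each $Z_i$ also contains a segment of controlled length. By (c), $Q_i$ contains a point $p\in(1-\frac1{4N})\Omega$. It contains a point $p'$ of the $i$-th facet as well, and

$$\langle p'-p,\ Y_i/b_i\rangle\ge\frac1{4N}.$$

The segment from $0$ to $T^{-\top}Y_i/b_i$ lies in $T^{-\top}\Omega^\circ$, so its length is at most $2\Lambda^N$. Hence $\|T(p'-p)\|\ge1/(8N\Lambda^N)$, and $Z_i$ contains a segment of length $\ell=1/(16N\Lambda^N)$.

The neighborhood of $Z_i$ thus contains a cylinder of volume $\ell\,\nu_{N-1}r_i^{N-1}$. Comparing volumes gives

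$$\sum_{i\in\mathcal S}r_i^{N-1}\le32N\,3^N\Lambda^{3N}.\tag{18}$$

Finally, $t_i/(2\beta)=nq_i/(8\kappa|\Omega|)$. Condition (a) and $\kappa\ge1/2$ give $r_i^2\ge1/(32\kappa)$. The bound $t_i\le H\beta$ gives $r_i^2\ge nq_i/(8H\kappa|\Omega|)$. Since $N\ge3$, (16) yields

$$\sum_{i\in\mathcal S}r_i^{N-1}\ge(32\kappa)^{-(N-3)/2}\sum_{i\in\mathcal S}r_i^2\ge\frac{n}{2\cdot3^NH\,(32\kappa)^{(N-1)/2}}.$$

Together with (18), this gives $n\le64N\,9^NH\Lambda^{3N}(32\kappa)^{(N-1)/2}$, which implies (11). ∎

*Sharpness of Theorem 3.* Take $n$ unit vectors $e_i$ as in (8), with $\rho=n^{2/(N-1)}$, and subtract their mean to obtain the $Y_i$. The inner product of (9) with $e_i$ shows that every solution has $\kappa\le4n^{2/(N-1)}$. The theorem is thus sharp up to a universal factor, for all $n\ge2$ and $N\ge3$.

*The restriction $N\ge3$.* The theorem is false for $N=2$. Let the $Y_j$ form a centered $\sqrt n\times\sqrt n$ grid with unit spacing. Fix $i$, and put $h_i=0$ and $h_j=(Y_j-Y_i)/\|Y_j-Y_i\|$ for $j\ne i$. Then (9) implies

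$$\sum_{j<l}w_{jl}\langle h_j-h_l,Y_j-Y_l\rangle=\sum_j\langle h_j,Y_j\rangle\le n^{3/2}.$$

The inner products on the left are nonnegative by convexity of the norm, and those involving $i$ are at least $1$. Hence $\kappa\le n^{3/2}$, whereas (10) would require order $n^2$.

*Comparison with other works.* Deriving Laplacian-type matrices from derivatives of polytope volumes is a known idea; see Izmestiev [17]. Adding points to normals and packing tubes goes back to Bronshtein and Ivanov [18]. The exponent $(N-1)/2$ with a constant exponential in $N$ appears in polytope approximation [19]. In our problem, the points need not be in convex position and the right-hand side of (9) is prescribed. The cells of Minkowski's polytope enforce this right-hand side, and Steps 2–4 handle their unequal sizes.

### C. Minimal data length

**Theorem 4.** *Let Assumption 3 hold. Suppose that the true network contains a clique of $n\ge2$ nodes whose edge weights are all at least $\lambda/n$, where $\lambda>0$. If data of length $N\ge3$ from this network are informative, then*

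$$c\,n^{2/(N-1)}\le1+\frac4{\gamma\lambda}.\tag{19}$$

*This holds for every $\sigma\ge0$, however the experiment was chosen.*

*Proof.* Let $\bar Y$ be the mean of the vectors $Y_i$ over the clique, and apply Theorem 3 to the vectors $Y_i-\bar Y$. For each $i$ in the clique, summing over the other clique nodes gives

$$\sum_{j}\Big(w_{ij}-\frac1n\Big)(Y_j-Y_i)=-(Y_i-\bar Y)-(\bar Y-Y_i)=0.$$

Replace the clique weights by $a_{ij}+\theta\lambda(w_{ij}-1/n)$. For $0\le\theta<1$, these weights are positive and satisfy (4) with the true noise. They are therefore consistent.

At some node, the degree changes by at least $\theta\lambda(cn^{2/(N-1)}-1)$. Lemma 2 bounds this change by $4/\gamma$. Letting $\theta\to1$ proves (19). ∎

For noise-free data, we define two lengths.

- $N_{\rm cen}(d)$ is the least $N\ge3$ such that each weighting with degrees at most $d$ can produce informative data of length $N$. The experiment may depend on the true weights.
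- $N_{\rm dec}(d)$ is the least $N\ge3$ such that one experiment makes Algorithm 1 succeed for all these weightings.

**Corollary 1.** *Let Assumptions 1–3 hold, and put $c_2=(c_1+4/\gamma)/c$. For $0<d<c_1$,*

$$1+\frac{2\log\omega}{\log(c_2/d)}\ \le\ N_{\rm cen}(d)\ \le\ N_{\rm dec}(d)\ \le\ \max\Big\{3,\ 1+\Big\lceil\frac{2\log\chi}{\log(c_1/d)}\Big\rceil\Big\}.$$

*For complete graphs, a fixed finite set of types and any fixed $d\in(0,D)$, we have $N_{\rm cen}(d)=\Theta(\log k)$.*

*Proof.* The middle inequality follows from Lemma 1, and the last from Theorem 1.

For the first inequality, give the edges of a largest clique the weight $d/\omega$. Give all other edges weights small enough to keep every degree at most $d$. Then (19) with $\lambda=d$ yields $\omega^{2/(N-1)}\le c_2/d$.

For the final claim, (19) gives the lower bound. Theorem 2 gives the upper bound, with $\bar\xi=0$, $\delta=1/2$ and $\varepsilon$ chosen so that $(1+\varepsilon)d\le(1-\varepsilon)D$. ∎

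*Interpretation.* When $\chi=\omega$, the two bounds share the factor $2$ and the offset $1$. Apart from rounding and the minimum length $3$, they differ only in the constant inside the logarithm.

Logarithmic lower bounds are also known for estimating leading eigenvectors of random symmetric matrices from matrix-vector products [11]. Those bounds express the difficulty of finding good queries. Theorem 4 applies even when the experiment is chosen by someone who knows the true network.

## VI. Microgrid Examples

We evaluate the formulas for the generation unit of [1] with its nominal parameters:

$$A_i=\begin{bmatrix}0.98&0.1\\-2&0.6\end{bmatrix},\quad B_{1,i}=\begin{bmatrix}0\\2\end{bmatrix},\quad B_{2,i}=\begin{bmatrix}0.1\\0\end{bmatrix},\quad C_i=\begin{bmatrix}1&0\end{bmatrix}.$$

Here $\gamma_i=0.1$, $\tau_i=2$ and $\mu_i=0.2$. The gain $K_i=[-3.802\ \ {-0.79}]$ makes the local closed loop nilpotent, with $G_i(z)=0.1z^{-1}+0.098z^{-2}$.

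On the unit circle, $\operatorname{Re}G_i>-0.1108>-1/9$. By the Kalman–Yakubovich–Popov lemma, Assumption 1 holds with $D=4.5$ S. We may take $g=0.198$, which gives $c_1>0.28$. Both examples below are noise-free.

*Radial grids.* Color the tree with two colors and apply $u_i(0)=\pm5$ from rest. Then $y_i(2)=\pm1$ and $v_i(2)=\mp2d_i$, so this single sample gives $\bar d_i=d_i$. A bus with 18 lines of $4\,\Omega$ passes the test. The rank condition of [1] would require 19 samples at that bus.

*A dense, weakly coupled grid.* Take the complete graph with $k=1024$ and $N=11$. Then $\chi^{2/(N-1)}=4$, and Theorem 1 certifies every weighting with degrees at most $0.07$ S. The rank condition would require 1024 samples.

## VII. Conclusions

Positive coupling weights allow stability to be certified from far fewer samples than a subsystem has neighbors. Under Assumptions 1–3, for small degrees, noise-free data and graphs with $\chi=\omega$, the coupling strength that $N\ge3$ samples can certify has exact order $\omega^{-2/(N-1)}$. Local tests and static local gains attain this order, and pooled data with centralized LTI state feedback do not improve it.

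The constants have not been optimized. Open cases include graphs whose chromatic number greatly exceeds their clique number, matrix-valued weights, and the optimal dependence on the noise level.
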